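# FIVE PROGRAMS SUFFICE: IDENTIFYING LATENT DIRECTIONS WHEN EVERY SUBJECT HAS ITS OWN TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FIRE recovers latent program directions from a third cumulant when all subjects in an environment share one unknown linear map. One of its stress tests also gives each subject a private random transform, and leaves open whether the directions remain identifiable. Such a transform acts as noise whose level depends on the loadings and whose shape is unknown. We allow this dependence to be arbitrary. The third cumulant then cannot distinguish the directions from their shears along one axis. Identification is governed by the number $s$ of loadings correlated with the noise level. With $K$ programs in dimension $d\ge K+4$, the third and fourth cumulants identify every direction if $s=0$ or $s\ge5$, under an explicit condition implied by positive excess kurtosis. Five is sharp: for each $s\in\{1,2,3,4\}$, we construct sub-Gaussian models with different directions and identical observation laws. For subject-specific transforms with centered loadings, $s=K$, and five programs permit $N^{-1/2}$ recovery at every perturbation strength. A separate argument shows that FIRE's own three-program generator is identifiable at every strength.

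## 1 INTRODUCTION

A measurement can be distorted both by the site that takes it and by the subject being measured. FIRE (Anonymous, 2026) models the first effect as $u=ADa+\varepsilon$. Here $A$ is an unknown environment map, $D$ contains the program directions, and $a$ has independent skewed coordinates. The third cumulant of $u$ then identifies the columns of $AD$.

The second effect appears only in a synthetic sweep. There, $A$ is replaced by $A(I+\eta G)$, with a new random matrix $G$ for each subject. The reported deviation grows from 0.026 to 0.096 as $\eta$ goes from 0 to 1, and the authors caution that the sweep does not locate an identification boundary. We ask where that boundary is: *can shared directions be identified when no two subjects share an observation map?*

The term $\eta AGDa$ is not independent noise. Its size depends on $a$, so it contributes to the third cumulant. Its shape is $AA^\top$, which is unknown, so the contribution cannot simply be subtracted. A change in the directions can be offset by a change in the noise shape.

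Whether this offset persists at higher orders depends on the number of loadings correlated with the noise level. It can persist in the entire law when that number is one, two, three or four. From five onward, the fourth cumulant exposes it.

This paper contributes (1) single-environment identification from two cumulants under loading-dependent noise of unknown shape, with an $N^{-1/2}$ rate; (2) counterexamples showing that neither the cumulant order nor the number five can be lowered; and (3) identification of the generator used in FIRE's sweep.

## 2 RELATED WORK

**Identifiability under independent noise.** Classical independent component analysis identifies non-Gaussian directions (Comon, 1994; see Forré, 2026). Higher cumulants remove Gaussian noise of unknown covariance (Belkin et al., 2013). Gassiat et al. (2022) allow an unknown noise law with independent coordinates. These results, like FIRE's, require noise independent of the loadings.

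**Identifiability under dependent noise.** The closest work is Hsu & Kakade (2013), on Gaussian mixtures whose spherical variances depend on the component. Their third moment has the same kind of correction term as ours, and they estimate and subtract it. That step uses the known spherical shape. Proposition 3 shows that no such correction exists in general when the shape is unknown. Blanco et al. (2007) use fourth-order statistics for a different perturbation, in which noise multiplies each observed coordinate.

**Dependent components and environments.** Mesters & Zwiernik (2024) and Ribot et al. (2025) replace independence by zero patterns in cumulant tensors. Our noise generally violates those patterns, since one coordinate predicts the square of another. Sturma et al. (2023) and Xu et al. (2026) let the mixing vary across domains, but observe a whole distribution for each map. Here each map is used once.

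## 3 METHOD

### 3.1 PROBLEM SETUP AND NOTATION

We observe i.i.d. subjects from one environment:

$$u=A(Da+\xi)+\varepsilon=\sum_{k=1}^K a_kc_k+A\xi+\varepsilon,\qquad D=[b_1,\dots,b_K],\quad c_k=Ab_k. \tag{1}$$

As in FIRE, the targets are the directions of the $c_k$. Only $K$ is known.

**Assumption 1** (Subject-level distortion)**.**

1. $A$ is nonsingular, the $b_k\in\mathbb R^d$ are linearly independent, and $d\ge K+4$.
2. The loadings $a_k$ are independent and have nonzero third cumulants. Both $a$ and $\xi$ have finite fourth moments.
3. Given $a$, the law of $\xi$ is invariant under orthogonal transformations.
4. $\varepsilon$ is Gaussian, with arbitrary mean and covariance, and independent of $(a,\xi)$.

The law of $\|\xi\|$ may depend on $a$ in any way. A *model* means (1) under Assumption 1, and models being compared share $K$ and $d$. We rescale each pair $(a_k,b_k)$ so that $\mathrm{Cum}_3(a_k)=1$, and then write $\kappa_k=\mathrm{Cum}_4(a_k)$. The *coupling number* is

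$$s=\#\{k:\mathrm{Cov}(a_k,\|\xi\|^2)\neq0\}.$$

FIRE's subject-specific transform is the special case

$$\xi=\eta\,GDa,\qquad G=M/\|M\|_{\mathrm{op}}, \tag{2}$$

where $M$ is a standard Gaussian matrix independent of $a$.

### 3.2 CUMULANT RECOVERY

**Population object.** Identify a vector $c$ with the linear form $c(t)=\langle c,t\rangle$. Put $Q(t)=\|A^\top t\|^2$ and $X=\sum_k a_kc_k(t)$. Given $a$, the variable $\langle t,A\xi\rangle$ has the law of $Q(t)^{1/2}\xi_1$, which is symmetric. For $m\ge3$, multilinearity therefore gives

$$\mathcal K_m(t):=\mathrm{Cum}_m\langle t,u\rangle=\sum_{j\ge0}B_{m,j}\,Q^j,\qquad B_{m,j}=\binom m{2j}\mathrm{Cum}\big(X^{[m-2j]},\xi_1^{[2j]}\big), \tag{3}$$

whenever the moments exist. Bracketed exponents count repeated arguments, and each $B_{m,j}$ is a polynomial in $c_1,\dots,c_K$. In particular,

$$\mathcal K_3=\sum_kc_k^3+\ell Q,\qquad \mathcal K_4=\sum_k\kappa_kc_k^4+HQ+\rho Q^2, \tag{4}$$

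where $\rho=\mathrm{Cum}_4(\xi_1)$ and

$$\ell=\sum_k\gamma_kc_k,\qquad \gamma_k=3\,\mathrm{Cov}(a_k,\xi_1^2),\qquad H=\sum_{j,k}H_{jk}c_jc_k=6\,\mathrm{Cov}\big((X-\mathbb EX)^2,\xi_1^2\big).$$

Thus $s$ counts the nonzero $\gamma_k$. We call $\ell$ the *coupling axis*.

Shearing the directions to $c_k'=c_k+\tau_k\ell$ changes their sum of cubes by a multiple of $\ell$:

$$\sum_kc_k'^3-\sum_kc_k^3=\ell R_\tau,\qquad R_\tau=\sum_k\Big(3\tau_ky_k^2+\tfrac14\tau_k^3\ell^2\Big),\quad y_k=c_k+\tfrac12\tau_k\ell. \tag{5}$$

The unknown $Q$ can absorb $R_\tau$. This is the ambiguity that $\mathcal K_4$ must resolve.

**Estimator.** When $s>0$, fix the scale shared by $\ell$ and $Q$ by setting $\|\ell\|=1$. The parameters $\vartheta=(c,\gamma,Q,\kappa,(H_{jk}),\rho)$ with independent $c_k$, positive definite $Q$ and $\|\ell\|=1$ form a manifold. Let $\Theta$ be a compact subset containing the truth. Write $\mathcal K(\vartheta)$ for the pair (4) and $\widehat{\mathcal K}$ for its sample version. We take

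$$\hat\vartheta\in\arg\min_{\vartheta'\in\Theta}\|\mathcal K(\vartheta')-\widehat{\mathcal K}\|, \tag{6}$$

using the Euclidean norm on coefficients.

### 3.3 THEORY SUMMARY

**Proposition 1** (Identifiability from two cumulants)**.** Suppose a model has $s=0$, or has $s\ge5$ and

$$\kappa_j+\kappa_k\ne0\qquad\text{for all }1\le j\le k\le K. \tag{7}$$

Then every model with the same $\mathcal K_3$ and $\mathcal K_4$ has the same $c_1,\dots,c_K$ up to permutation.

Condition (7) holds whenever all excess kurtoses are positive, or all are negative. The competing model need not satisfy either hypothesis. There is no bound on the noise level or on the conditioning of $A$. Appendix A recovers the coupling axis, then the directions modulo that axis, and finally the shear.

**Proposition 2** (Recovery rate)**.** Suppose $s\ge5$, (7) holds, and every $H_{kk}$ is nonzero. There is a finite constant $C$, depending on the true parameter and on $\Theta$, such that

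$$\min_{\pi\in S_K}\max_k\|\hat c_k-c_{\pi(k)}\|\le C\,\|\widehat{\mathcal K}-\mathcal K(\vartheta)\|.$$

If $u$ has finite eighth moments, the error from $N$ subjects is $O_{\mathbb P}(N^{-1/2})$.

Appendix B gives the proof, together with a closed form for the shear when $s=K$, $H\succ0$ and $\rho\ne0$.

**Proposition 3** (Non-identifiability)**.**

(a) Take any model with $s\ge1$ and $\mathrm{Cov}(\varepsilon)\succ0$. For every sufficiently small $\tau\in\mathbb R^K$, some model with directions $c_k+\tau_k\ell$ has the same first three cumulants.

(b) Let $s\in\{1,2,3,4\}$, $K\ge\max(s,2)$ and $d\ge K+4$. There are two models with different direction sets and the same law of $u$, the first having coupling number $s$. Both are sub-Gaussian, have $\varepsilon=0$, and have every $\kappa_k>0$.

In (b), the triangle inequality shows that every estimator has expected error at least half the distance between the direction sets, under one of the two models and for every $N$. More environments do not help: applying the same nonsingular maps to both models preserves equality of laws, with or without pairing. Appendix C gives the construction.

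## 4 RESULTS FOR SUBJECT-SPECIFIC TRANSFORMS

Under (2) with $\eta\neq0$, we have $\mathbb E[\xi_1^2\mid a]=\nu\|Da\|^2$, where $\nu=\eta^2\,\mathbb EG_{11}^2>0$. For centered loadings,

$$\gamma_k=3\nu\|b_k\|^2>0,\qquad H_{kk}=6\nu\|b_k\|^2\,\mathrm{Var}(a_k^2)>0.$$

The variance is positive because a centered variable with constant square is symmetric. Hence $s=K$. For $K\ge5$ and loadings satisfying (7), Propositions 1 and 2 apply to every dictionary, environment map and nonzero strength.

FIRE's sweep uses three orthonormal programs, $d=20$, and uncentered exponential loadings. This lies in the range where Proposition 3 permits failure, so it needs its own argument.

**Proposition 4** (Three orthogonal programs)**.** In (2), let $\eta\ne0$, let $K\ge3$, and let the $b_k$ be orthogonal. Suppose each loading is a nonconstant, nonnegative, infinitely divisible variable with all moments finite, or such a variable minus its mean. Then every model with the same law of $u$ has the same directions.

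This covers exponential, gamma and Poisson loadings. The competing model need not have the form (2). Appendix D gives the proof.

## 5 DISCUSSION

The directions in FIRE's subject-dependent sweep are identifiable at every strength. What the perturbation destroys is the rank-$K$ form of the third cumulant, on which FIRE's estimator relies.

Dependence between signal and noise is not monotonically harmful. Correlation with one loading can destroy identification, while correlation with five cannot, given (7). The number five enters on the hyperplane $\ell=0$, where the noise term in $\mathcal K_3$ vanishes. There the $s$ coupled directions span $s-1$ dimensions, and Kruskal's (1977) condition $3(s-1)\ge2s+2$ reads $s\ge5$. The case $s=5$ is Sylvester's pentahedral theorem. Proposition 3 shows that this algebraic threshold is also the threshold for the full observation law.

## 6 LIMITATIONS

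The rate holds in fixed dimension with a non-explicit constant, and (6) is nonconvex. We report no experiments. We do not show that $d\ge K+4$ or (7) is necessary. The counterexamples satisfy Assumption 1 but do not have the form (2). For (2) itself, the case $K=2$ remains open, as do the cases $K\in\{3,4\}$ outside Proposition 4. That proposition provides no rate.

## 7 CONCLUSION

Shared directions can be identified without a shared observation map. Under loading-dependent noise of unknown shape, two cumulants suffice once five loadings correlate with the noise level and (7) holds. With one to four such loadings, even the entire distribution can be insufficient.

## A PROOF OF PROPOSITION 1 (IDENTIFIABILITY FROM TWO CUMULANTS)

Primes denote a competing model. Let $S$ be the span of the $c_k$, so that $S^\perp$ is their common zero set. Call $v\in\mathbb R^d$ *sparse* for a model if at most two of its values $c_k(v)$ are nonzero. Extending the $c_k$ to a coordinate system shows that $\ker\ell$ is spanned by sparse vectors, as is each $\ker\ell\cap\ker c_k$.

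**Lemma 5** (The coupling axis)**.** If $\mathcal K_3=\mathcal K_3'$, then $\ker\ell=\ker\ell'$.

*Proof.* Let $v\in\ker\ell'$ be sparse for the primed model. The quadratic form

$$\partial_v\mathcal K_3=3\sum_kc_k'(v)\,c_k'^2+\ell'\,\partial_vQ'$$

vanishes on a subspace of codimension at most three. Computed in the unprimed model, the same form equals $\ell(v)Q$ on $S^\perp$. Since $\dim S^\perp\ge4$, the two subspaces share a nonzero vector. Positivity of $Q$ gives $\ell(v)=0$. Thus $\ker\ell'\subseteq\ker\ell$, and the reverse inclusion follows by symmetry. □

If $\ell\ne0$, then $\ell'=\theta\ell$ with $\theta\ne0$. Replacing $Q'$ by $\theta Q'$ and $B'_{m,j}$ by $\theta^{-j}B'_{m,j}$, we may assume $\ell'=\ell$. Positivity of $Q'$ is not needed after this replacement.

**Lemma 6** (Eliminating the noise shape)**.** Suppose $\mathcal K_3=\mathcal K_3'$, $\ell'=\ell\ne0$ and $S+S'\ne\mathbb R^d$. Put $R=Q-Q'$. If $\mathcal K_m=\mathcal K_m'$, then

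$$F_m:=\sum_k\mathrm{Cum}_m(a_k')\,c_k'^m-\sum_k\mathrm{Cum}_m(a_k)\,c_k^m=\sum_{j\ge1}B_{m,j}R^j. \tag{8}$$

*Proof.* Let $\mathcal R$ be the ring of polynomials that are constant along $(S+S')^\perp$. It contains $\ell$, all $B_{m,j}$ and $B'_{m,j}$, and $\ell R=F_3$. Hence it contains $R$.

The form $Q$ is nonconstant on every line with direction in $(S+S')^\perp$, so it satisfies no nonzero polynomial equation over $\mathcal R$. The identity $\sum_jB_{m,j}Q^j=\sum_jB'_{m,j}(Q-R)^j$ therefore holds with $Q$ as an indeterminate. Substitute $Q=R$. □

In this appendix and the next, a bar denotes restriction to $\ker\ell$. Up to scale, the only linear relation among the $\bar c_k$ is $\sum_k\gamma_k\bar c_k=0$.

**Lemma 7** (Diagonal forms on the hyperplane)**.** Let $s\ge5$ and $m\ge2$, and let $f=\sum_k\alpha_k\bar c_k^m$ have $n\ge1$ nonzero coefficients. Then $f\ne0$. Over $\mathbb C$, it is a product of linear forms if $n\le2$, and irreducible if $n\ge3$. In particular, for $m\ge3$ it has no irreducible quadratic factor.

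*Proof.* If $f=gh$ with nonconstant factors, then $\nabla f$ vanishes on $\{g=h=0\}$. In $\mathbb P^r$ with $r\ge2$, this set is nonempty and has dimension at least $r-2$.

Suppose the forms involved are independent. The claim for $n\le2$ is immediate. For $n\ge3$, the gradient has no zero in $\mathbb P^{n-1}$, so $f$ is irreducible.

Otherwise the indices involved include the support of $\gamma$, so $n\ge5$. View $f$ as $\sum\alpha_kx_k^m$ on $\{\sum\gamma_kx_k=0\}\cong\mathbb P^{n-2}$. Its gradient vanishes only where $(\alpha_kx_k^{m-1})_k$ is proportional to $\gamma$, which gives finitely many points. Since $n-2\ge3$, the form is nonzero and irreducible. □

We also use Theorem 2 of Lovitz & Petrov (2023), specialized to cubes. *Let $z_1,\dots,z_K$ be nonzero vectors such that $2|I|\le3\dim\mathrm{span}\{z_k:k\in I\}-2$ whenever $|I|\ge2$. Then every expression of $\sum_kz_k^{\otimes3}$ as a sum of at most $K$ rank-one tensors consists of exactly these terms.*

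**Proof of Proposition 1.** If $s=0$, Lemma 5 gives $\ell=\ell'=0$, and the cited theorem applies to the $c_k$. The case $K=1$ is immediate. Now let $s\ge5$ and $\ell'=\ell$.

**Step 1: Reduce to a shear.** On $\ker\ell$ we have $\sum\bar c_k^3=\sum\bar c_k'^3$. A set $I$ of the $\bar c_k$ has rank $|I|$, or has rank $|I|-1$ and $|I|\ge5$. The cited condition holds in both cases. After a permutation, $c_k'=c_k+\tau_k\ell$, and $R=R_\tau$ by (5). Since $S'\subseteq S$, Lemma 6 gives

$$F_4=\sum_k\big(\kappa_k'c_k'^4-\kappa_kc_k^4\big)=RW,\qquad W=H+\rho R. \tag{9}$$

Let $J=\{k:\tau_k\ne0\}$. We show that $J$ is empty. Note that (7) includes $\kappa_k\neq0$.

**Step 2: Exclude $|J|\ge3$.** By Lemma 7, $\bar R=3\sum\tau_k\bar c_k^2$ is irreducible. It divides $\bar F_4=\sum(\kappa_k'-\kappa_k)\bar c_k^4$, so the same lemma gives $\kappa'=\kappa$. Hence $\bar W=0$, and $W=\ell w$ for a linear form $w$. Dividing (9) by $\ell$ and restricting again gives

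$$4\sum_k\kappa_k\tau_k\bar c_k^3=\bar R\,\bar w.$$

Lemma 7 forces $\kappa_k\tau_k=0$ for all $k$, a contradiction.

**Step 3: Remove the unsheared terms when $1\le|J|\le2$.** Let $Z$ be the common zero set of $\ell$ and the $c_j$ with $j\in J$. Both $R$ and $\nabla R$ vanish on $Z$, so $\nabla F_4$ does too:

$$\sum_{k\notin J}(\kappa_k'-\kappa_k)\,c_k(t)^3\,c_k=0\qquad(t\in Z).$$

The vectors $c_k$ are independent. Because $s\ge5$, no $c_k$ with $k\notin J$ vanishes identically on $Z$. Thus $\kappa_k'=\kappa_k$ outside $J$.

The forms $\ell$ and $y_j$, $j\in J$, are independent. Setting $\ell=1$ in (9) shows that

$$\sum_{j\in J}f_j(y_j),\qquad f_j(y)=\kappa_j'(y+\tau_j/2)^4-\kappa_j(y-\tau_j/2)^4,$$

vanishes at every complex zero of $R$.

**Step 4: Exclude $|J|=1$.** Let $\zeta=e^{2\pi i/3}$. By (5), $R$ has a zero at which $c_j'=\zeta c_j\ne0$. Then $\kappa_j'\zeta^4=\kappa_j$. Both cumulants are real, so $\kappa_j=0$, a contradiction.

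**Step 5: Exclude $|J|=2$.** Say $J=\{1,2\}$. The zero set of $R$ is

$$\tau_1y_1^2+\tau_2y_2^2=-e,\qquad e=(\tau_1^3+\tau_2^3)/12.$$

It projects onto each coordinate and is invariant under each sign change. So each $f_j$ is even, which gives $\kappa_j'=-\kappa_j$ and

$$f_j(y)=-2\kappa_j\big(y^4+\tfrac32\tau_j^2y^2+\tfrac1{16}\tau_j^4\big).$$

Put $w_j=\kappa_j/\tau_j^2\neq0$ and $z=\tau_1y_1^2$. Then

$$w_1\big(z^2+\tfrac32\tau_1^3z\big)+w_2\big((z+e)^2-\tfrac32\tau_2^3(z+e)\big)$$

is constant in $z$. The quadratic coefficient gives $w_2=-w_1$. The linear coefficient is then $16ew_1$, so $e=0$ and $\tau_2=-\tau_1$. Hence $\kappa_1+\kappa_2=0$, contradicting (7). □

## B PROOF OF PROPOSITION 2 (RECOVERY RATE)

**Step 1: Global uniqueness.** Appendix A used only the algebraic form (4), so it applies to every point of the parameter manifold. If $\mathcal K(\vartheta')=\mathcal K(\vartheta)$, then $c'=c$ after a permutation, $\ell'=\pm\ell$, and $\ell'Q'=\ell Q$. Positivity gives $\ell'=\ell$ and $Q'=Q$. Comparing powers of $Q$, as in Lemma 6, identifies $\kappa$, $H$ and $\rho$. The solutions therefore form the finite permutation orbit $\mathcal O$ of $\vartheta$.

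**Step 2: Linearize the third cumulant.** Let dots denote a tangent vector at $\vartheta$ with $\dot{\mathcal K}=0$. Then

$$3\sum_kc_k^2\dot c_k+\dot\ell Q+\ell\dot Q=0. \tag{10}$$

Restriction to $S^\perp$ shows that $\dot\ell$ vanishes there. The gradient of (10) at a nonzero $t\in S^\perp$ then gives $Q(t)\dot\ell+\dot Q(t)\ell=0$. The normalization $\|\ell\|=1$ forces $\dot\ell=0$, so $\sum c_k^2\dot c_k=0$ on $\ker\ell$.

Let $v\in\ker\ell$ be sparse, and put $I=\{k:c_k(v)\ne0\}$. Differentiating along $v$ shows that $\sum_{k\notin I}\dot c_k(v)c_k^2$ vanishes wherever $\ell$ and the $c_i$, $i\in I$, vanish. It is therefore divisible by $\sum_{k\notin I}\gamma_kc_k$, which has at least three terms. A nonzero diagonal quadratic with a linear factor involves at most two variables. Hence $\dot c_k(v)=0$ for $k\notin I$.

It follows that $\dot c_k$ vanishes on $\ker\ell\cap\ker c_k$, so $\dot c_k=\alpha_kc_k+\tau_k\ell$. Now $\sum\alpha_k\bar c_k^3=0$, and Lemma 7 gives $\alpha=0$. By (10), $\dot Q=-3\sum\tau_kc_k^2$.

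**Step 3: Linearize the fourth cumulant.** The forms $\dot c_k$, $\dot Q$ and $\dot H$ are now polynomials in the $c_k$. The coefficient of $Q^0$ in $\dot{\mathcal K}_4=0$ gives

$$\sum_k\big(\dot\kappa_kc_k^4+4\kappa_k\tau_kc_k^3\ell\big)=3H\sum_k\tau_kc_k^2.$$

The left side contains no monomial $c_j^2c_k^2$ with $j\ne k$. Thus $\tau_j/H_{jj}+\tau_k/H_{kk}=0$ for all $j\ne k$. As $K\ge3$, this forces $\tau=0$. Then $\dot c$, $\dot\gamma$ and $\dot Q$ vanish, and comparing powers of $Q$ shows that $\dot\kappa$, $\dot H$ and $\dot\rho$ vanish. The differential of $\mathcal K$ is injective.

**Step 4: Conclude.** Injectivity gives $\|\mathcal K(\vartheta')-\mathcal K(\vartheta)\|\ge c_0\,\mathrm{dist}(\vartheta',\mathcal O)$ near $\mathcal O$, for some $c_0>0$. Step 1 and compactness extend this to $\Theta$ with a smaller $c_0$. By (6),

$$\|\mathcal K(\hat\vartheta)-\mathcal K(\vartheta)\|\le2\|\widehat{\mathcal K}-\mathcal K(\vartheta)\|.$$

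Sample cumulants are polynomials in sample moments of order at most four. Under finite eighth moments, their error is $O_{\mathbb P}(N^{-1/2})$. □

*Remark 1 (A closed form for the shear).* Suppose $s=K\ge5$, $(H_{jk})\succ0$ and $\rho\ne0$. Given any decomposition $(c',\ell,Q')$ of $\mathcal K_3$, write $\mathcal K_4=F_0+H_0Q'+\rho Q'^2$ with $F_0,H_0$ polynomials in the $c'_k$. Then

$$H_0=H+2\rho R_\tau,\qquad H_0^2-4\rho F_0=H^2-4\rho\sum_k\kappa_kc_k^4.$$

Choose $v_{ij}\in\ker\ell$ at which exactly $c_i$ and $c_j$ are nonzero. Let $v,w$ be two such vectors with disjoint index pairs. Evaluated at $\alpha v+\beta w$, the second expression has $\alpha^2\beta^2$ coefficient $H(v)H(w)+4H_0(v,w)^2$. So $H(v)H(w)$ is known. Every pair lies on a five-cycle of successively disjoint pairs, such as $12,34,15,23,45$. The alternating product around that cycle gives $H(v_{ij})^2$, and hence $R_\tau(v_{ij})$. These values give $\tau_i/\gamma_i^2+\tau_j/\gamma_j^2$ up to a common scale that cancels on solving for $\tau$.

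## C PROOF OF PROPOSITION 3 (NON-IDENTIFIABILITY)

For (a), keep the law of $(a,\xi)$ and set $c_k'=c_k+\tau_k\ell$. Then $\ell'=(1+\gamma^\top\tau)\ell$. For small $\tau$, the form $Q'=(Q-R_\tau)/(1+\gamma^\top\tau)$ is positive definite and the $c_k'$ are independent. By (5), $\mathcal K_3'=\mathcal K_3$. Small changes to the mean and covariance of $\varepsilon$ match the first two cumulants.

For (b), we construct one moment generating function and realize it in two ways. The configurations in Step 1 are the parallelogram switches of tomography (Lorentz, 1949).

**Step 1: Choose the directions.** For independent linear forms $x,y,w,w'$, consider these lists.

| $K$ | $\mathcal E$ | $\mathcal E'$ |
|---|---|---|
| 2 | $x+y,\ y$ | $x,\ y,\ y$ |
| 3 | $w,\ w+x+y,\ w,\ w+x+2y$ | $w+x,\ w+y,\ w+x,\ w+2y$ |
| 4 | $w,\ w+x+y,\ w',\ w'+x+2y$ | $w+x,\ w+y,\ w'+x,\ w'+2y$ |

In each row, the distinct entries of the two lists are bases of the same $K$-dimensional space, which contains $x$ and $y$. Their direction sets differ. Apart from order and zero entries, the lists agree on $x=0$ and on $y=0$. Expansion gives

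$$\sum_{\mathcal E}e^2-\sum_{\mathcal E'}e^2=\beta xy,\qquad \sum_{\mathcal E}e^3-\sum_{\mathcal E'}e^3=3xy\,\ell_0. \tag{11}$$

In the first row, $\beta=2$ and $\ell_0=x+y$. In the others, $\beta=6$ and $\ell_0=e_1+e_2+2e_3+2e_4$, where $\mathcal E=(e_1,\dots,e_4)$.

**Step 2: Define the generating function.** For small $\delta>0$, put

$$p(z)=1+\delta(\cos z-\sin z-1),\qquad P=\prod_{\mathcal E}p(e),\qquad P'=\prod_{\mathcal E'}p(e).$$

Since $p(0)=1$, the products agree on $x=0$ and on $y=0$. The following functions are therefore entire:

$$h=\frac{P'-P}{xy},\qquad \omega=\frac{\cosh1-\cos x}{1+x^2}\cdot\frac{\cosh1-\cos y}{1+y^2}.$$

Choose $Q$ so that both $Q$ and $Q'=Q+\beta xy$ are positive definite. Write $f_\delta(t)=f(\delta t)$ and $\lambda=-\delta^2/\beta$, so that $\lambda(Q-Q')=(xy)_\delta$. Then

$$\Gamma:=P_\delta+\lambda h_\delta Q+\delta\lambda^2\omega_\delta QQ'=P'_\delta+\lambda h_\delta Q'+\delta\lambda^2\omega_\delta QQ'.$$

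With $h^\pm=h\pm\delta xy\,\omega$, this becomes

$$\Gamma=P_\delta+\lambda h^-_\delta Q+\delta\lambda^2\omega_\delta Q^2=P'_\delta+\lambda h^+_\delta Q'+\delta\lambda^2\omega_\delta Q'^2. \tag{12}$$

By (11), $V:=\sum_{\mathcal E}e^2+Q=\sum_{\mathcal E'}e^2+Q'$. We realize $e^{V/2}\Gamma$ using the first expression in (12). The identical argument applies to the second.

**Step 3: Write down a density.** For each distinct entry $e$ of $\mathcal E$, of multiplicity $n$, take the direction $c_k=\sqrt n\,e$. We postpone the normalization of third cumulants. Regard $P,h^-,\omega$ as functions of $c=(c_1,\dots,c_K)\in\mathbb C^K$. For each such function $f$, define the real function

$$\tilde f(a)=\mathbb E f\big(\delta(a+ig)\big),\qquad g\sim\mathcal N(0,I_K).$$

Let $\phi$ denote a standard Gaussian density and $g'$ an independent copy of $g$. The law of $g'+ig$ is invariant under multiplication by unit complex numbers. The mean value property gives

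$$\int\tilde f(a)e^{\langle c,a\rangle}\phi(a)\,da=e^{\|c\|^2/2}\,\mathbb Ef\big(\delta(c+g'+ig)\big)=e^{\|c\|^2/2}f(\delta c). \tag{13}$$

Put $r=\|\xi\|^2$. If $\xi\sim\mathcal N(A^\top t,I_d)$, then $r$ has mean $d+Q$ and variance $2d+4Q$. So $r-d$ has mean $Q$, and $(r-d-2)^2-2(d+2)$ has mean $Q^2$. Give $(a,\xi)$ the density $\phi(a)\phi(\xi)\Phi$, where

$$\Phi=\tilde P+\lambda\tilde h^-(r-d)+\delta\lambda^2\tilde\omega\,\big[(r-d-2)^2-2(d+2)\big].$$

By (13), the total mass is one and $\sum a_kc_k+A\xi$ has generating function $e^{V/2}\Gamma$. The density is radial in $\xi$. It remains to check that it is nonnegative.

**Step 4: Prove positivity.** For real $z,v\in\mathbb R^K$ and a constant $b$ independent of $\delta\le1$,

$$|P(z+iv)-1|\le b\delta e^{b\|v\|},\qquad |h^\pm(z+iv)|\le b\delta e^{b\|v\|}\omega(z)^{1/2},\qquad \|\nabla\omega(z+iv)\|\le be^{b\|v\|}\omega(z).$$

The first bound is immediate, and also holds for $P'$. For the second, use linear coordinates that include $x$ and $y$. Divide $P'-P$ by $x$ directly when $|x|\ge1$, and use the maximum principle on $|x|\le2$ otherwise. Doing the same for $y$ gains the factor $(1+|x|)^{-1}(1+|y|)^{-1}$.

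At real points, $\omega$ is comparable to $(1+x^2)^{-1}(1+y^2)^{-1}$. At complex points, its $x$-factor and that factor's derivative are $O\big(e^{|\mathrm{Im}\,x|}/(1+|x|^2)\big)$, and likewise for $y$. These facts complete the second bound and give the third.

Averaging over $g$ yields, uniformly in $a$,

$$\tilde P=1+O(\delta),\qquad \tilde h^-=O(\delta)\,\omega(\delta a)^{1/2},\qquad \tilde\omega=(1+O(\delta))\,\omega(\delta a).$$

Minimizing $\Phi$ as a quadratic in $\lambda(r-d-2)$ gives

$$\Phi\ge\tilde P-\frac{(\tilde h^-)^2}{4\delta\tilde\omega}-2|\lambda\tilde h^-|-2(d+2)\delta\lambda^2\tilde\omega=1-O(\delta).$$

Thus $\Phi>0$ for small $\delta$. Since $\Phi=O(1+r^2)$, the law is sub-Gaussian.

**Step 5: Check the remaining claims.** The generating function of $a$ is $e^{\|c\|^2/2}P(\delta c)$. It factors, so the loadings are independent. Since $\log p=\delta(\cos z-\sin z-1)+O(\delta^2)$, their third and fourth cumulants are positive for small $\delta$.

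By (3), $\ell/6$ is the linear part of the coefficient of $Q$ in $\log\Gamma$. That coefficient is $\lambda(h^-/P)_\delta$. By (11), the linear part of $h^-/P$ is $-\tfrac12(\log p)'''(0)\,\ell_0$. Thus $\ell$ is a nonzero multiple of $\ell_0$, and so is $\ell'$.

The unprimed models in the three rows have $s=1,3,4$, and the primed model in the first row has $s=2$. To increase $K$, add the same new directions to both models, with loadings of the same type that are independent of everything else. This leaves $s$ unchanged. □

## D PROOF OF PROPOSITION 4 (THREE ORTHOGONAL PROGRAMS)

We use three known facts.

- A law with all moments and only finitely many nonzero cumulants is Gaussian, possibly degenerate (Marcinkiewicz, 1939).
- If a sum of two independent variables is Gaussian, so is each summand (Cramér, 1936).
- Linear forms $e_1,\dots,e_n$ that are nonzero and pairwise nonproportional on an irreducible complex variety have linearly independent $m$th powers there, for all large $m$.

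The third is a standard Wronskian argument (Newman & Slater, 1979; Reznick, 2003). Choose an analytic arc in the variety at whose base point the $e_j$ are nonzero and have distinct logarithmic derivatives. There the Wronskian of the $e_j^m$, divided by $\prod e_j^m$, is a polynomial in $m$. Its leading coefficient is a nonzero Vandermonde determinant.

**Step 1: Setup.** Each loading has nonnegative mean. Its higher cumulants are moments of a nonzero Lévy measure on $(0,\infty)$, and so are positive. Let $\psi_k$ be its formal cumulant generating function. Orthogonality gives the formal identity

$$\sum_{j\ge0}\frac{\mathrm{Cum}(X^{[j]},\xi_1,\xi_1)}{j!}=\frac{\mathbb E[\xi_1^2e^X]}{\mathbb Ee^X}=\nu\sum_k\|b_k\|^2\big(\psi_k''+(\psi_k')^2\big)(c_k),$$

where primes on $\psi_k$ denote derivatives. Thus $B_{m,1}=\sum_k\beta_{k,m}c_k^{m-2}$ with every $\beta_{k,m}>0$. In particular $s=K$, and Proposition 1 settles $K\ge5$.

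Let $K\in\{3,4\}$. The competing model also has all moments, because the two vectors $\sum a_k'c_k'\pm A'\xi'$ have the same law and each has all moments. Lemma 5 lets us take $\ell'=\ell\in S\cap S'$, so $\dim(S+S')\le2K-1<d$. Lemma 6 gives, for every $m\ge3$,

$$F_m\equiv R\sum_k\beta_{k,m}c_k^{m-2}\pmod{R^2}. \tag{14}$$

If $R=0$ or $\mathrm{rank}\,R\ge3$, its zero set is irreducible and lies in no hyperplane. Every $F_m$ vanishes there. Independence of high powers and $\mathrm{Cum}_m(a_k)>0$ force each $c_k$ to be proportional to some $c_j'$, as required. It remains to exclude ranks two and one.

**Step 2: Exclude rank two.** Write $R=xy$ with independent complex linear forms. Their span $\Lambda$ is closed under conjugation. Since $K\ge3$, some $c_k$ lies outside $\Lambda$. Choose $v$ with $x(v)=1$. On the hyperplane $x=0$, (14) gives

$$\partial_vF_m=y\sum_j\beta_{j,m}c_j^{m-2}.$$

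The left side is a combination of $(m-1)$th powers of the directions of the two models. For each direction $e$ whose restriction is not a multiple of $c_k$, choose $v_e$ in the hyperplane with $e(v_e)=0\ne c_k(v_e)$. The operator $\prod_e\partial_{v_e}^2$, of order $n$ say, annihilates $e^{m-1}$ and $ye^{m-2}$. For large $m$, applying it leaves

$$\alpha\,c_k^{m-1-n}=\beta\,y\,c_k^{m-2-n}.$$

Here $\beta$ is a nonzero multiple of $\sum_j\beta_{j,m}\theta_j^{m-2}$, summed over those $j$ with $c_j\equiv\theta_jc_k\pmod x$. Each $\theta_j$ is real, since $(\mathrm{Im}\,\theta_j)c_k\in\Lambda$. So $\beta\ne0$ for even $m$. This contradicts the independence of $y$ and $c_k$ on $x=0$.

**Step 3: Exclude rank one.** Write $R=\pm x^2$ with $x$ real, and again fix $v$ with $x(v)=1$. Group the directions of both models, other than multiples of $x$, into classes by proportionality modulo $x$. Rescale the members of a class to the form $e+z_jx$, with $e(v)=0$. The class contributes $\sum_jn_j(e+z_jx)^m$ to $F_m$. The weight $n_j$ is the $m$th cumulant of the rescaled loading, with a minus sign for unprimed members.

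Compare the coefficients of $x^0,x^1,x^2$ in (14), and use independence of high powers. For large $m$, every class with an unprimed member satisfies

$$\sum_jn_j=\sum_jn_jz_j=0,\qquad \pm\sum_jn_jz_j^2>0\ \text{ for even }m, \tag{15}$$

with the same sign in all such classes.

By (15), such a class has at least three members. It therefore contains two directions of one model, and their span contains $x$. By linear independence, each model has at most one such pair, and none if $x$ is itself one of its directions. Since $K\ge3$, the only possibility is that there are exactly two such classes. The first has two unprimed members and one primed member. The second has one unprimed member and two primed members.

In the first class, for even $m$, the primed $z_j$ is a weighted mean of the two unprimed ones. Strict convexity gives $\sum n_jz_j^2<0$.

In the second class, let the unprimed member have position $z_0$ and $m$th cumulant $k_m$. By (15), the primed weights are $\theta k_m$ and $(1-\theta)k_m$, where $\theta z_1+(1-\theta)z_2=z_0$. Thus $\theta$ does not depend on $m$, and

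$$\sum_jn_jz_j^2=\theta(1-\theta)(z_1-z_2)^2k_m.$$

This must also be negative for even $m$, so after relabeling $\theta<0$.

Add to the corresponding rescaled primed loading an independent variable whose law is the $|\theta|$th convolution power of the rescaled unprimed loading. That power exists by infinite divisibility. The sum has only finitely many nonzero cumulants, so it is Gaussian. Cramér's theorem then makes the convolution power Gaussian, which contradicts its nonzero third cumulant. □
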